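# The Power of One More Premise in Transforming Strongly Equivalent Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine what can be gained by extending Lin and Chen's theorems about strongly equivalent propositional logic programs to more rules. A *t-step* adds or deletes a rule that at most $t$ other rules make redundant under strong equivalence; their theorems describe the 2-steps. For every $t\ge2$ we characterize the programs that $t$-steps connect, and we find that 2-steps generate exactly intuitionistic equivalence. Our main result is that every further premise can give an exponential speed-up, even where it is logically unnecessary. For each fixed $t\ge3$, there are programs without disjunction, with at most three atoms per rule, that are connected by 3-steps and by a sequence of $(t+1)$-steps of total size $S$, but by no sequence of fewer than $2^{\Omega(S/\log S)}$ $t$-steps. For programs whose positive bodies have fewer than $t$ atoms, this exponent is optimal up to a constant factor.

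## 1. Introduction

In this paper we study how far one can get by rewriting a logic program a few rules at a time while preserving strong equivalence. We ask which programs can be reached, and how long it takes to reach them.

Lin and Chen (2007) found exact syntactic conditions under which a rule can be deleted in the presence of zero, one or two other rules, and derived from them conditions for replacing up to two rules by up to two others. They proposed to automate the discovery of further such theorems. Zhang, Feng, Zhang, and Wang (2020) later gave an automatic procedure for finding conditions of this kind. These works describe single replacements. They do not say how much a new condition adds to what the old ones already achieve when applied repeatedly.

The closest earlier result on repeated application is due to Wong (2008), who gave a complete inference system for strong equivalence. One of its rules, a form of hyper-resolution called S-HYP, has an unbounded number of premises. It is also known that intuitionistic equivalence implies strong equivalence (Lifschitz, Pearce, & Valverde, 2001), and that the converse fails even for normal programs (de Jongh & Hendriks, 2003).

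We show that Lin and Chen's replacements, used in both directions, generate precisely intuitionistic equivalence, and we give a semantics for each larger bound on the number of premises. It follows that three premises are enough for programs with at most two atoms in each positive body. One might then expect further theorems to be mere abbreviations on these programs. Our main result shows otherwise. For every fixed $t\ge3$, allowing $t+1$ premises instead of $t$ can shorten a transformation between such programs from size $2^{\Omega(S/\log S)}$ to size $S$, and we prove a matching upper bound. The lower bound allows arbitrary disjunctive programs and new atoms along the way, and it charges nothing for intuitionistically valid replacements.

Our construction adapts the pebbling formulas of proof complexity. Such formulas were used against tree-like resolution by Ben-Sasson, Impagliazzo, and Wigderson (2004), and against negative resolution by Buresh-Oppenheim and Pitassi (2007). Those bounds concern restricted forms of resolution. In our setting unrestricted resolution on constraints is free, and every valid inference with $t$ premises is allowed.

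Section 2 fixes notation, and Section 3 states the problem. Section 4 characterizes what $t$-steps can reach. Section 5 proves the lower and upper bounds, Section 6 applies the lower bound to program simplification, and Section 7 concludes.

## 2. Answer Set Programming

A *rule* $r$ has the form
$$Hd_r\leftarrow Ps_r,\ not\ Ng_r,$$
where the head $Hd_r$, the positive body $Ps_r$ and the negative body $Ng_r$ are finite, possibly empty, sets of atoms. The head is read as a disjunction. A *constraint* is a rule with an empty head. The *length* of $r$ is $|r|=1+|Hd_r|+|Ps_r|+|Ng_r|$. A *program* is a finite set of rules. Programs $P$ and $Q$ are *strongly equivalent*, written $P\simeq_{se}Q$, if $P\cup R$ and $Q\cup R$ have the same answer sets for every program $R$.

We use this notion only through its model theory. By a *pair* we mean a pair $(H,T)$ of finite sets of atoms with $H\subseteq T$. It *violates* $r$ if
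$$Ps_r\subseteq H,\qquad Hd_r\cap H=\emptyset,\qquad Ng_r\cap T=\emptyset.$$
A set $T$ is a *model* of $P$ if $(T,T)$ violates no rule of $P$. A pair $(H,T)$ is an *SE-model* of $P$ if it violates no rule of $P$ and $T$ is a model of $P$.

**Theorem 1** *(Lifschitz et al., 2001; Turner, 2003) Two programs are strongly equivalent iff they have the same SE-models.*

We write $\Gamma\models r$ if no SE-model of $\Gamma$ violates $r$. Since $(T,T)$ is an SE-model whenever $(H,T)$ is, this holds iff $\Gamma\cup\{r\}\simeq_{se}\Gamma$.

We write $u\subseteq r$ if each of the three parts of $u$ is contained in the corresponding part of $r$. The rules $r[x\leftarrow]$, $r[\leftarrow x]$ and $r[\leftarrow not\ x]$ are obtained by adding $x$ to the head, the positive body and the negative body of $r$, respectively.

**Lemma 1**

(a) *If $Ps_r\cap(Hd_r\cup Ng_r)\ne\emptyset$, then $\emptyset\models r$. If $u\subseteq r$, then $\{u\}\models r$.*

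(b) *$\{r[x\leftarrow],\ r[\leftarrow x]\}\models r$.*

(c) *If $c$ is a constraint and every model of $\Gamma$ is a model of $c$, then $\Gamma\models c$.*

**Proof:** In (a), no pair violates $r$ in the first case, and a pair that violates $r$ violates $u$ in the second. In (b), a pair that violates $r$ violates one of the two rules, according to whether $x\in H$. In (c), if $(H,T)$ violates $c$, then so does $(T,T)$. □

By (c), the constraints $(\leftarrow B,x,not\ C)$ and $(\leftarrow B',not\ x,not\ C')$ entail $(\leftarrow B,B',not\ C,not\ C')$. We call this inference *resolution*.

## 3. The Problem

The $k$-$m$-$n$ problem of Lin and Chen asks for an exact condition under which
$$\{r_1,\dots,r_k,u_1,\dots,u_m\}\simeq_{se}\{r_1,\dots,r_k,v_1,\dots,v_n\}.\tag{1}$$
We suppose that these problems have been solved up to some size, and consider sequences of the resulting replacements.

**Definition 1** *Let $R$ be a program, $r\notin R$ a rule, and $\Gamma\subseteq R$ a set of at most $t$ rules with $\Gamma\models r$. The passage from $R$ to $R\cup\{r\}$, or back, is a* $t$-step *with* premises *$\Gamma$ and* conclusion *$r$. Its* size *is $|r|+\sum_{u\in\Gamma}|u|$, and it is* large *if $|\Gamma|>2$. A* $t$-transformation *is a finite sequence of consecutive $t$-steps. Its size is the sum of their sizes.*

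Transformations are reversible and preserve strong equivalence. We put no restriction on the intermediate programs.

A replacement (1) can be carried out by at most $m+n$ $t$-steps with $t=k+\max(m,n)$: add the new rules, then delete the old ones. When $n=0$, we can take $t=k$. Thus lower bounds for $t$-steps apply to all replacements of bounded size.

In particular, the six problems that Lin and Chen solved (0-1-0, 1-1-0, 0-1-1, 2-1-0, 0-2-1 and 0-2-2) all yield 2-transformations. Conversely, each 2-step is a 0-1-0, 1-1-0 or 2-1-0 replacement, or the reverse of one. Our problem is to determine what changes as $t$ grows from 2.

## 4. Some General Theorems

We begin by identifying what $t$-steps preserve. Throughout this section $t\ge2$.

**Definition 2** *A pair $(H,T)$ is a* $t$-model *of $P$ if it violates no rule of $P$, and for every $X\subseteq T$ with $|X|<t$ there is a model $M$ of $P$ with $H\cup X\subseteq M\subseteq T$.*

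Every SE-model is a $t$-model, as we can take $M=T$.

**Lemma 2** *If $\Gamma\subseteq P$, $|\Gamma|\le t$ and $\Gamma\models r$, then no $t$-model of $P$ violates $r$.*

**Proof:** Suppose that a $t$-model $(H,T)$ violates $r$. It is not an SE-model of $\Gamma$, so $(T,T)$ violates some $u\in\Gamma$, and hence $Ng_u\cap T=\emptyset$. For each $v\in\Gamma$ with $Ng_v\cap T\neq\emptyset$, choose an atom in this intersection. Fewer than $t$ atoms are chosen, so they all lie in a model $M$ of $P$ with $H\subseteq M\subseteq T$.

A rule of $\Gamma$ violated by $(H,M)$ would now be violated by $(H,T)$ as well. Thus $(H,M)$ is an SE-model of $\Gamma$. But it violates $r$, a contradiction. □

Fix a finite set $L$ of atoms containing those of $P$. Let $P^*$ be obtained from $P$ by adding rules over $L$ by $t$-steps for as long as possible. The inferences in the next proof are instances of Wong's (2008) rules.

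**Lemma 3** *Every rule $r$ over $L$ that is not in $P^*$ is violated by a $t$-model of $P$.*

**Proof:** Let $g\supseteq r$ be maximal among the rules over $L$ outside $P^*$. Put $H=Ps_g$ and $T=L\setminus Ng_g$. By Lemma 1(a), $H\subseteq T$ and $H\cap Hd_g=\emptyset$. By Lemma 1(b) and maximality, $Hd_g=L\setminus H$. The pair $(H,T)$ violates $g$, and therefore $r$. It violates no $u\in P$, since that would give $u\subseteq g$ and so $g\in P^*$.

Suppose that $X\subseteq T$, $|X|<t$, and no $M$ with $H\cup X\subseteq M\subseteq T$ is a model of $P$. For each such $M$, a single rule of $P$ entails $(\leftarrow M,not\ (L\setminus M))$ by Lemma 1(c). Resolving on the atoms of $T\setminus(H\cup X)$, we find that $P^*$ contains the constraint
$$c:\quad\leftarrow H,X,not\ (L\setminus T).$$
By maximality, $P^*$ also contains $g[\leftarrow not\ x]$ for each $x\in X$.

These rules and $c$ are at most $t$ in number, and they entail $g$. Indeed, if an SE-model $(H',T')$ of them violated $g$, then $X\subseteq T'$, and $(T',T')$ would violate $c$. Hence $g\in P^*$, a contradiction. So $(H,T)$ is a $t$-model of $P$. □

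**Theorem 2 (The reach of $t$ premises)** *For $t\ge2$, there is a $t$-transformation from $P$ to $Q$ iff $P$ and $Q$ have the same $t$-models.*

**Proof:** A $t$-step preserves models, and so by Lemma 2 it preserves $t$-models. For the converse, let $L$ be the set of atoms of $P\cup Q$. Lemma 3 gives $Q\subseteq P^*$ and $P\subseteq Q^*$, so $P^*=Q^*$. Transform $P$ into $P^*$, and then reverse the transformation of $Q$ into $Q^*$. □

We now read a rule $r$ as the formula $\bigwedge Ps_r\wedge\bigwedge_{x\in Ng_r}\neg x\supset\bigvee Hd_r$.

**Theorem 3 (Two premises)** *There is a 2-transformation from $P$ to $Q$ iff $P$ and $Q$ are equivalent in intuitionistic logic.*

**Proof:** We first show that $r$ follows intuitionistically from $P$ iff no 2-model of $P$ violates $r$.

Let $(H,T)$ be a 2-model of $P$. Form a Kripke model with root $H$ and, directly above it, one maximal world for each model $M$ of $P$ with $H\subseteq M\subseteq T$. There is at least one such $M$, and their union is $T$. So the root forces $\neg x$ iff $x\notin T$. It follows that the root forces $P$, and forces no rule that $(H,T)$ violates.

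Conversely, suppose that $r$ does not follow from $P$. Then some world $w$ of a finite Kripke model forces $P$ and the body of $r$, but not its head. Let $H$ be the set of atoms true at $w$, and $T$ the set of atoms true at some maximal world $w'\ge w$. These maximal worlds are models of $P$, and $w$ forces $\neg x$ iff $x\notin T$. Hence $(H,T)$ is a 2-model of $P$ that violates $r$.

Intuitionistically equivalent programs have the same models. It follows that $P$ and $Q$ are intuitionistically equivalent iff they have the same 2-models. Now apply Theorem 2. □

For instance, Lin and Chen illustrate strong equivalence with
$$\{(a;b\leftarrow),\ (\leftarrow a,b)\}\simeq_{se}\{(a\leftarrow not\ b),\ (b\leftarrow not\ a),\ (\leftarrow a,b)\}.$$
No sequence of their replacements establishes it, because $(\emptyset,\{a,b\})$ is a 2-model of the second program only.[^1]

[^1]: An example in their Section 5.3 says that $(a_2\leftarrow a_1)$ and $(a_3\leftarrow not\ a_1)$ make $(a_2;a_3\leftarrow)$ redundant, which would contradict Theorem 3. The example is a slip. The SE-model $(\emptyset,\{a_1,a_2\})$ refutes it, and their condition 3.3 correctly excludes it.

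**Theorem 4 (Short positive bodies)** *Let $p\ge1$. Strongly equivalent programs whose positive bodies have at most $p$ atoms are connected by a $(p+1)$-transformation. For $p\ge2$, they need not be connected by a $p$-transformation.*

**Proof:** Let $(H,T)$ be a $(p+1)$-model of such a program. If $(T,T)$ violated one of its rules $u$, then Definition 2 would give a model $M$ with $Ps_u\subseteq M\subseteq T$, and $(M,M)$ would violate $u$. So the $(p+1)$-models are the SE-models, and Theorems 1 and 2 apply.

For the second claim, we use an instance of S-HYP. The program consisting of $(\leftarrow x_1,\dots,x_p)$ and the $p$ rules $(a\leftarrow not\ x_i)$ entails $(a\leftarrow)$. Yet its $p$-model $(\emptyset,\{a,x_1,\dots,x_p\})$ violates this rule, so no $p$-transformation can add it. □

## 5. The Value of One More Premise

By Theorem 4, premises beyond the third connect no new pairs of programs whose positive bodies have at most two atoms. We now show that each of them can nevertheless make transformations exponentially shorter. Logarithms are to base 2.

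### 5.1 The Programs

Let $G$ be a directed acyclic graph with vertex set $V$ and in-degree at most two. Write $pred(v)$ for the set of immediate predecessors of $v$. In the *pebble game* we start with no pebbles. We may put a pebble on a vertex when all its predecessors carry pebbles, and we may remove a pebble at any time. The *pebbling number* of a vertex is the least number of simultaneously used pebbles with which it can be pebbled.

**Theorem 5** *(Paul, Tarjan, & Celoni, 1977; see also Nordström, 2013) There is a constant $\gamma>0$ such that, for all large $N$, some such graph with at most $N$ vertices has a vertex of pebbling number at least $\gamma N/\log N$.*

Fix $t\ge3$, a graph $G$ with at most $N$ vertices, and a vertex $s$ of pebbling number $\pi$. Write $[t]=\{1,\dots,t\}$. Let $L_0$ consist of atoms $x_{v,i}$ and $y_{v,e,i}$, where $v\in V$, $i\in[t]$, and $e$ is a function from $pred(v)$ to $[t]$. If $v$ has no predecessors, then $e$ is the empty function.

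Let $F$ contain, for all $v$ and $e$, the constraints
$$\leftarrow x_{v,1},\ not\ y_{v,e,1}\tag{2}$$
$$\leftarrow y_{v,e,i-1},\ x_{v,i},\ not\ y_{v,e,i}\qquad(2\le i\le t)\tag{3}$$
$$\leftarrow y_{v,e,t},\ not\ \{x_{u,e(u)}\mid u\in pred(v)\}.\tag{4}$$
They say that if all the $x$-atoms of a vertex are true, then so are all those of one of its predecessors. Our two programs are
$$P_G=F\cup\{(a\leftarrow not\ x_{s,i})\mid i\in[t]\},\qquad Q_G=F\cup\{(a\leftarrow)\}.$$
They have $O(t^3N)$ rules and no disjunction. Each rule has at most three atoms, of which at most two are in the positive body.

**Lemma 4** *There is a $(t+1)$-transformation from $P_G$ to $Q_G$ of size $O(t^4N)$ with just one large step.*

**Proof:** We add the constraints $c_v=(\leftarrow x_{v,1},\dots,x_{v,t})$ in topological order. For each $e$, $t$ resolutions on (2)–(4) give
$$\leftarrow x_{v,1},\dots,x_{v,t},\ not\ \{x_{u,e(u)}\mid u\in pred(v)\}.\tag{5}$$
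If $v$ has no predecessor, this is $c_v$. If it has one predecessor $u$, resolve $c_u$ successively with the $t$ constraints (5).

If it has two predecessors $u$ and $w$, then for each $j\in[t]$ resolve $c_u$ successively with the constraints (5) that have $e(w)=j$. This gives $(\leftarrow x_{v,1},\dots,x_{v,t},not\ x_{w,j})$. Resolving $c_w$ with these $t$ constraints gives $c_v$. Each vertex thus takes $O(t^3)$ steps of size $O(t)$.

The constraint $c_s$ and the $t$ rules $(a\leftarrow not\ x_{s,i})$ entail $(a\leftarrow)$, which we add. We then delete those $t$ rules by Lemma 1(a), and delete the added constraints in reverse order. □

### 5.2 The Lower Bound

Let $\Sigma$ be the set of functions $\sigma:V\to[t]$. For $\sigma\in\Sigma$, let $M_\sigma$ consist of all atoms of $L_0$ *except*

- the atoms $x_{v,\sigma(v)}$, and
- the atoms $y_{v,e,i}$ such that $e$ agrees with $\sigma$ on $pred(v)$ and $i\ge\sigma(v)$.

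Each $M_\sigma$ is a model of $F$. For (2) and (3), if $y_{v,e,i}$ is missing, then either $i=\sigma(v)$ and $x_{v,i}$ is missing, or $i>\sigma(v)$ and $y_{v,e,i-1}$ is missing. For (4), if all the atoms $x_{u,e(u)}$ are missing, then $e$ agrees with $\sigma$, and $y_{v,e,t}$ is missing.

For $C\subseteq L_0$, put $Z(C)=\{\sigma\in\Sigma\mid C\cap M_\sigma=\emptyset\}$.

**Definition 3** *A* covering step *extends a family $\mathcal A$ of subsets of $L_0$ by a set $C\subseteq L_0$ such that $Z(C)\subseteq Z(D_1)\cup\dots\cup Z(D_d)$ for some $D_1,\dots,D_d\in\mathcal A$ with $d<t$. We call the $D_j$ the* parents *of $C$.*

We first turn transformations into sequences of covering steps. For a finite set $W$ of atoms outside $L_0$ and a rule $r$, let
$$E_W(r)=\{\sigma\in\Sigma\mid(\emptyset,M_\sigma\cup W)\text{ violates }r\}.$$
This set is $Z(Ng_r\cap L_0)$ if $Ps_r=\emptyset$ and $Ng_r\cap W=\emptyset$, and it is empty otherwise. A nonempty family $\mathcal A$ *$W$-dominates* a program $R$ if for each $r\in R$ there is $D\in\mathcal A$ with $E_W(r)\subseteq Z(D)$.

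**Lemma 5** *Suppose that every $M_\sigma\cup W$ is a model of $R$, and that $\mathcal A$ $W$-dominates $R$. If a $t$-transformation from $R$ to $R'$ has $q$ large steps, then at most $q$ covering steps extend $\mathcal A$ to a family that $W$-dominates $R'$.*

**Proof:** Deleting a rule preserves domination, and so does adding a rule $r$ with $E_W(r)=\emptyset$. Consider the addition of any other rule $r$, with premises $\Gamma$. Then $Ps_r=\emptyset$. All programs in the transformation have the same models, so each $M_\sigma\cup W$ is a model of $\Gamma$. As $\Gamma\models r$, we get
$$E_W(r)\subseteq\bigcup_{u\in\Gamma}E_W(u).$$

If some premise has a nonempty positive body, its term is empty, and $|\Gamma|-1$ terms suffice.

Otherwise one term suffices. To see this, let $T$ consist of the atoms of $\Gamma$ outside $Ng_r$. The pair $(\emptyset,T)$ violates $r$, so it is not an SE-model of $\Gamma$. Hence $Ng_u\cap T=\emptyset$ for some $u\in\Gamma$. Then $Ng_u\subseteq Ng_r$ and $Ps_u=\emptyset$, which give $E_W(r)\subseteq E_W(u)$.

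So if $|\Gamma|\le2$, the current family still dominates. If the step is large, adding $Ng_r\cap L_0$ to the family is a covering step and restores domination. □

Next we relate covering steps to pebbling. The *owner* of $x_{v,i}$ and of $y_{v,e,i}$ is $v$. The atom $x_{v,i}$ has *support* $\{v\}$ and *names* the value $i$ at $v$. The atom $y_{v,e,i}$ has support $pred(v)$ and names the value $e(u)$ at each $u\in pred(v)$. Let $supp(C)$ be the union of the supports of the atoms in $C$. For $U\subseteq V$, put
$$\Lambda(U)=U\cup\{v\mid pred(v)\subseteq U\},$$
and let $\Lambda^h$ be the $h$-fold iterate of $\Lambda$. The definitions give three facts.

(I) If an atom of $L_0$ is missing from $M_\sigma$, then $\sigma$ agrees with all the values that the atom names.

(II) Whether an atom is in $M_\sigma$ depends only on the values of $\sigma$ at its support and its owner.

(III) If the support of an atom is contained in $U$, then its owner is in $\Lambda(U)$.

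**Lemma 6** *Suppose that $C$ is added by a covering step and $\sigma\in Z(C)$. Then $C$ has a parent $D$ with $\sigma\in Z(D)$ and $supp(D)\subseteq\Lambda^t(supp(C))$.*

**Proof:** Put $U=supp(C)$, and suppose that there is no such parent. From each parent choose an atom that either lies in $M_\sigma$ or has support not contained in $\Lambda^t(U)$. Let $X$ be the set of chosen atoms, so $|X|<t$.

The $t$ sets $\Lambda^{h+1}(U)\setminus\Lambda^h(U)$, $1\le h\le t$, are pairwise disjoint. Fix $h$ for which this set contains the owner of no atom of $X$, and put $U'=\Lambda^h(U)$.

Define $\tau\in\Sigma$ to agree with $\sigma$ on $U'$. At each other vertex $v$, let $\tau(v)$ be a value that no atom of $X$ names at $v$. There is such a value because $|X|<t$.

Since $\Lambda(U)\subseteq U'$, facts (II) and (III) give $\tau\in Z(C)$. We show that every $z\in X$ lies in $M_\tau$.

- If the support of $z$ is not contained in $U'$, this follows from (I) and the choice of $\tau$.
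- Otherwise the support is contained in $\Lambda^t(U)$, so $z\in M_\sigma$ by the choice of $z$. Its owner is in $\Lambda(U')$ by (III), and thus in $U'$ by the choice of $h$. By (II), $z\in M_\tau$.

Hence $\tau\notin Z(D)$ for every parent $D$, contrary to Definition 3. □

Let $\mathcal A_0=\{\{x_{s,1}\},\dots,\{x_{s,t}\}\}$.

**Lemma 7** *Suppose that $\pi>t+2$. If $q$ covering steps extend $\mathcal A_0$ to a family containing a set $C_0$ with $Z(C_0)=\Sigma$, then $q\ge t^{(\pi-t)/2}$.*

**Proof:** By (I), every $C\subseteq L_0$ satisfies
$$|Z(C)|\le t^{-|supp(C)|}\,|\Sigma|.\tag{6}$$
In particular, $supp(C_0)=\emptyset$.

Fix $\sigma\in\Sigma$. Starting from $C_0$, apply Lemma 6 repeatedly, each time to the step that first added the current set. This gives sets $C_0,\dots,C_\ell$ in the family, with $C_\ell\in\mathcal A_0$ and $\sigma\in Z(C_i)$ for all $i$. Their supports $U_i$ satisfy
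$$U_0=\emptyset,\qquad U_{i+1}\subseteq\Lambda^t(U_i),\qquad U_\ell=\{s\}.$$
Let $b=\max_i|U_i|$.

With pebbles kept on a set $U$, any vertex of $\Lambda^h(U)$ can be pebbled using at most $h+1$ further pebbles. This is clear for $h\le1$. For $h\ge2$, pebble one predecessor by induction, keep that pebble while pebbling the other, and then pebble the vertex. This takes at most $\max(h+1,3)=h+1$ further pebbles.

We can therefore pass from pebbles on $U_i$ to pebbles on $U_{i+1}$, one vertex at a time, with at most $b+(b-1)+(t+1)$ pebbles in all. So $\pi\le2b+t$.

Thus every $\sigma$ lies in $Z(C)$ for some $C$ in the family with $|supp(C)|\ge(\pi-t)/2$. By (6), there are at least $t^{(\pi-t)/2}$ such sets. None of them is in $\mathcal A_0$, because $(\pi-t)/2>1$. □

**Theorem 6 (The lower bound)** *Let $t\ge3$ and $\pi>t+2$. The programs $P_G$ and $Q_G$ are connected by a 3-transformation, and by a $(t+1)$-transformation of size $O(t^4N)$. Every $t$-transformation between them has at least $t^{(\pi-t)/2}$ large steps.*

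**Proof:** The two transformations are given by Lemma 4 and Theorem 4. For the bound, take $W=\{a\}$. Every $M_\sigma\cup W$ is a model of $P_G$. The rules of $F$ have nonempty positive bodies, so $\mathcal A_0$ $W$-dominates $P_G$. Since $E_W(a\leftarrow)=\Sigma$, any family that $W$-dominates $Q_G$ contains a set $C_0$ with $Z(C_0)=\Sigma$. Now apply Lemmas 5 and 7. □

For fixed $t$ and the graphs of Theorem 5, the bound is $2^{\Omega(N/\log N)}$. It counts only large steps. By Theorem 3, it therefore remains true if at any time we may replace the program, at no cost, by an arbitrary intuitionistically equivalent one.

### 5.3 The Upper Bound

To show that no greater speed-up is possible, we turn a short transformation into a decision tree, and the tree into a transformation with few premises.

**Definition 4** *A* search tree *for a program $P$ and a rule $r$ is a finite binary decision tree whose questions have the form "$x\in H$?" or "$x\in T$?", and some of whose leaves are labelled by rules of $P$. Every pair $(H,T)$ that violates $r$ must arrive at a leaf labelled by a rule of which it is not an SE-model.*

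**Lemma 8** *Suppose that the positive bodies in $P$ have at most $p\ge1$ atoms, and that $P$ and $r$ have a search tree with $K$ nodes. Then at most $K$ additions by $(p+1)$-steps lead from $P$ to a program containing $r$. These steps mention only atoms of $r$, of the questions and of the labels.*

**Proof:** Attach a rule $g$ and a set $X$ of atoms to each node, with $g=r$ and $X=\emptyset$ at the root. Each answer changes one of them:

| Question | No | Yes |
|---|---|---|
| $x\in H$? | $g$ becomes $g[x\leftarrow]$ | $g$ becomes $g[\leftarrow x]$ |
| $x\in T$? | $g$ becomes $g[\leftarrow not\ x]$ | $X$ becomes $X\cup\{x\}$ |

A pair $(H,T)$ violates $r$ and arrives at the node iff it violates $g$ and $X\subseteq T$.

We prove the following claim by induction from the leaves. Suppose that the current program includes $P$ and contains, for each $x\in X$, a rule $h_x\subseteq g[\leftarrow not\ x]$. Then $g$ can be obtained with at most one addition per node of the subtree. At the root, this claim is the lemma.

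At a question "$x\in H$?", obtain the rules of both children and use Lemma 1(b). At a question "$x\in T$?", first obtain $g[\leftarrow not\ x]$ from the "no" child. It can serve as $h_x$ for the "yes" child, which then yields $g$.

Now consider a leaf. If $Ps_g$ meets $Hd_g\cup Ng_g$, then $g$ needs no premises. If some $x\in X$ is in $Ng_g$, then $h_x\subseteq g$, and one premise suffices. Otherwise $(Ps_g,Ps_g\cup X)$ violates $r$ and arrives at the leaf, which therefore has a label $u$. We show that the set
$$\Gamma=\{u\}\cup\{h_x\mid x\in X\cap Ps_u\},$$
which has at most $p+1$ members, entails $g$.

Suppose that an SE-model $(H,T)$ of $\Gamma$ violates $g$. As it violates no $h_x\in\Gamma$, we have $X\cap Ps_u\subseteq T$. Adding atoms outside $Ps_u$ to $T$ cannot make either $(H,T)$ or $(T,T)$ violate $u$. So $(H,T\cup X)$ is an SE-model of $u$. This pair still violates $g$, because $X\cap Ng_g=\emptyset$. Thus it violates $r$ and arrives at the leaf labelled $u$, contrary to Definition 4. □

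Small search trees come from the following game. Each vertex $v$ of a directed acyclic graph has a cost $c(v)\ge0$, and an edge $(u,v)$ has *weight* $c(u)$. Every vertex is secretly good or bad, and we are given one bad vertex. We may learn the status of any vertex $v$ by paying $c(v)$, and we must find a bad vertex with no bad predecessor. Let $\kappa$ be the least total payment that suffices in all cases, with $\kappa=0$ for the empty graph.

The next lemma is a weighted form of a bound of Dymond and Tompa (1985). Its splitting argument goes back to Hopcroft, Paul, and Valiant (1977), and Ben-Sasson et al. (2004) used pebbling in a similar way to make resolution proofs tree-like.

**Lemma 9** *Suppose that the edges have total weight $\mu$, and that those entering any one vertex have total weight at most $\Delta>0$. If $\kappa>6\Delta$, then*
$$\mu\ge\frac{\kappa}{12}\log\frac{\kappa}{6\Delta}.$$

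**Proof:** It suffices to query every vertex with an outgoing edge, so the *excess* $\varepsilon=\mu-\kappa$ is nonnegative.

Split a topological order into an initial and a final part. Use subscripts 1 and 2 for the subgraphs they induce, and let $w$ be the weight of the edges between them. Then
$$\kappa\le w+\max(\kappa_1,\kappa_2),\tag{7}$$
$$\kappa\le\kappa_1+\kappa_2+\Delta.\tag{8}$$
Indeed, if the given vertex is in part 1, we just play there. Suppose it is in part 2. For (7), query the tails of all edges between the parts. If one is bad, play from it in part 1, and otherwise play in part 2. For (8), play in part 2, query the predecessors of the vertex found, and continue in part 1 if one of them is bad.

Since $\mu=\mu_1+\mu_2+w$, inequality (7) gives
$$\varepsilon\ge\varepsilon_1+\varepsilon_2+\min(\kappa_1,\kappa_2).\tag{9}$$

Put $b_j=(3\cdot2^j-2)\Delta$, so that $b_j=2b_{j-1}+2\Delta$. We show by induction on $j$, for all graphs with the given bound $\Delta$, that $\kappa\ge b_j$ implies $\varepsilon\ge j2^{j-1}\Delta$. This is clear for $j=0$.

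For $j>0$, take the shortest initial part with $\kappa_1\ge b_{j-1}$. By (8), appending one vertex raises the value of the game by at most $\Delta$, so $\kappa_1\le b_{j-1}+\Delta$. By (8) again, $\kappa_2\ge b_{j-1}$. Then (9) yields
$$\varepsilon\ge(j-1)2^{j-1}\Delta+b_{j-1}\ge j2^{j-1}\Delta.$$

Finally, take the largest $j$ with $b_j\le\kappa$. Then $\kappa<6\cdot2^j\Delta$, so $2^{j-1}\Delta>\kappa/12$ and $j>\log(\kappa/(6\Delta))$. The lemma follows because $\mu\ge\varepsilon$. □

**Theorem 7 (The upper bound)** *Fix $p,k\ge1$. Suppose that the positive bodies in $P$ and $Q$ have at most $p$ atoms, and that there is a $k$-transformation from $P$ to $Q$ of size at most $S$, where $S\ge2$. Then there is a $(p+1)$-transformation from $P$ to $Q$ of size $2^{O(S/\log S)}$.*

**Proof:** Form a graph whose vertices are the premises and conclusions of the given steps. For each vertex outside $P$, draw edges to it from the premises of the step that first added it. This graph is acyclic. Give each rule $u$ the cost $c(u)=2\log|u|$.

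Then $\mu\le2S$, and we may take $\Delta=2k\log S$. For large $S$, either $\kappa\le\sqrt S$ or $\log(\kappa/(6\Delta))=\Omega(\log S)$. So Lemma 9 gives $\kappa=O(S/\log S)$.

Let $r\in Q\setminus P$; it is a vertex of the graph. Given a pair $(H,T)$ that violates $r$, call a vertex bad if the pair is not an SE-model of it. Then $r$ is bad. A bad vertex with no bad predecessor belongs to $P$, since every other vertex is entailed by its predecessors.

Whether $(H,T)$ violates a rule $u$ can be decided by a tree with $|u|$ leaves: ask about the atom occurrences in $u$ in turn, and stop when an answer excludes a violation. The same holds for $(T,T)$. So the status of $u$ is decided by a tree with at most $|u|^2=2^{c(u)}$ leaves.

Substitute these trees for the queries of an optimal strategy starting at $r$, and label each leaf by the vertex found if that vertex is in $P$. By induction on the strategy, a worst-case payment of $\lambda$ produces at most $2^\lambda$ leaves. We thus have a search tree for $P$ and $r$ with fewer than $2^{\kappa+1}$ nodes.

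There are at most $S$ rules in $Q\setminus P$. Add all of them by Lemma 8, and then delete, in reverse order, the added rules that are not in $Q$. This transforms $P$ into $P\cup Q$ in at most $S2^{\kappa+2}$ steps. They mention at most $S$ atoms, so each has size $O(pS)$.

The same argument, applied to the reverse of the given transformation, takes $Q$ to $P\cup Q$. Reversing this second transformation and appending it to the first completes the proof. □

Consider all pairs of programs whose positive bodies have fewer than $t$ atoms, and that are connected by a $(t+1)$-transformation of size at most $S$. Let $f_t(S)$ be the least number such that each of these pairs is connected by a $t$-transformation of at most that size.

**Theorem 8 (The value of one more premise)** *For every fixed $t\ge3$,*
$$f_t(S)=2^{\Theta(S/\log S)}.$$

**Proof:** The upper bound is Theorem 7 with $p=t-1$ and $k=t+1$. For the lower bound, apply Theorems 5 and 6 with $N=\lfloor\delta S/t^4\rfloor$, for a sufficiently small constant $\delta>0$. □

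## 6. Program Simplification

A simplifier need not reach a prescribed program, since any much smaller one will do. The lower bound persists under this weaker goal. For new atoms $z_1,\dots,z_J$, let
$$P_{G,J}=P_G\cup\{(a\leftarrow not\ z_j)\mid1\le j\le J\}.$$

**Theorem 9** *Let $t\ge3$ and $\pi>t+2$. A $(t+1)$-transformation of size $O(t^4N+J)$ takes $P_{G,J}$ to a program with $O(t^3N)$ rules. Every $t$-transformation from $P_{G,J}$ to a program with fewer than $J$ rules has at least $\frac12t^{(\pi-t)/2}$ large steps.*

**Proof:** For the first claim, apply Lemma 4 and then delete the $J$ new rules using $(a\leftarrow)$.

Suppose that a $t$-transformation with $q$ large steps takes $P_{G,J}$ to a program $R$ with fewer than $J$ rules. Put $W=\{a,z_1,\dots,z_J\}$. There is a $j$ such that no $r\in R$ has $Ng_r\cap W=\{z_j\}$. With $W'=W\setminus\{z_j\}$, we then have $E_W(r)=E_{W'}(r)$ for all $r\in R$. All the sets $M_\sigma\cup W$ and $M_\sigma\cup W'$ are models of $P_{G,J}$, and hence of $R$.

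The family $\mathcal A_0$ $W$-dominates $P_{G,J}$. By Lemma 5, at most $q$ covering steps extend it to a family that $W$-dominates $R$, and that therefore $W'$-dominates $R$. Apply Lemma 5 again, now with $W'$ and the reverse transformation. At most $q$ further covering steps give a family that $W'$-dominates $P_{G,J}$.

But $E_{W'}(a\leftarrow not\ z_j)=\Sigma$. So Lemma 7 gives $2q\ge t^{(\pi-t)/2}$. □

For example, fix $t\ge3$, take the graphs of Theorem 5, and let $J=N^{10}$. With $t+1$ premises, a transformation of size linear in the program reduces its $N^{10}+O(N)$ rules to $O(N)$. With $t$ premises the same reduction is possible, but even getting below $N^{10}$ rules takes $2^{\Omega(N/\log N)}$ steps.

## 7. Concluding Remarks and Future Work

Lin and Chen's theorems form a complete calculus for intuitionistic equivalence of programs. A solution to the 3-1-0 problem would make it complete for strong equivalence of programs with at most two atoms in each positive body. Even on those programs, each further $k$-1-0 problem gives an exponential speed-up over all the smaller ones, and Theorems 6 and 7 determine its exponent up to a constant factor.

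Our bounds concern steps that preserve strong equivalence over all atoms. They do not cover the introduction of defined atoms that are later hidden, and it would be interesting to know how many such definitions are needed to remove the speed-up. We have also treated $t$ as a constant in Theorem 8, and we leave open how the exponent depends on it.

## References

Ben-Sasson, E., Impagliazzo, R., & Wigderson, A. (2004). Near optimal separation of tree-like and general resolution. *Combinatorica*, 24(4), 585–603.

Buresh-Oppenheim, J., & Pitassi, T. (2007). The complexity of resolution refinements. *Journal of Symbolic Logic*, 72(4), 1336–1352.

de Jongh, D., & Hendriks, L. (2003). Characterization of strongly equivalent logic programs in intermediate logics. *Theory and Practice of Logic Programming*, 3(3), 259–270.

Dymond, P. W., & Tompa, M. (1985). Speedups of deterministic machines by synchronous parallel machines. *Journal of Computer and System Sciences*, 30(2), 149–161.

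Hopcroft, J., Paul, W., & Valiant, L. (1977). On time versus space. *Journal of the ACM*, 24(2), 332–337.

Lifschitz, V., Pearce, D., & Valverde, A. (2001). Strongly equivalent logic programs. *ACM Transactions on Computational Logic*, 2(4), 526–541.

Lin, F., & Chen, Y. (2007). Discovering classes of strongly equivalent logic programs. *Journal of Artificial Intelligence Research*, 28, 431–451.

Nordström, J. (2013). Pebble games, proof complexity, and time-space trade-offs. *Logical Methods in Computer Science*, 9(3).

Paul, W. J., Tarjan, R. E., & Celoni, J. R. (1977). Space bounds for a game on graphs. *Mathematical Systems Theory*, 10, 239–251.

Turner, H. (2003). Strong equivalence made easy: Nested expressions and weight constraints. *Theory and Practice of Logic Programming*, 3(4–5), 609–622.

Wong, K.-S. (2008). Sound and complete inference rules for SE-consequence. *Journal of Artificial Intelligence Research*, 31, 205–216.

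Zhang, Z., Feng, Y., Zhang, S., & Wang, B. (2020). A syntactic approach to studying strongly equivalent logic programs. arXiv:2011.04454.
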